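# The Critical Learning Rate of Fourier Neural Operators: An Extreme-Value Limit of Adam and the Transfer of Rollout Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

μTransfer-FNO scales the initialization and learning rate of a Fourier Neural Operator (FNO) by $1/\sqrt{d\log K}$, where $K$ is the mode cutoff and $d$ the dimension. Its derivation assumes independent updates. We derive this law from the training dynamics and show that it governs stability under iteration. We consider nonlinear FNOs of any fixed width and depth, with all weights trained by Adam for $T\gg\log K$ steps on noisy labels. The set of high-frequency weights is asymptotically the reachable set of an explicit control system. For a given limit of the low-frequency dynamics, this yields a sharp critical learning rate $r_c/\sqrt{2Td\log K}$ for high-frequency instability, which the limiting test error does not detect. For a spectral layer that learns a damped dispersive equation, the critical rate is also optimal for the rollout error, so the μTransfer-FNO rule is asymptotically exact.

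## 1 Introduction

An FNO (Li et al., 2021) stores a weight matrix for each of order $K^d$ frequencies, so tuning it at large $K$ is expensive. Li, Yoo and Yang (2025) proposed to tune at small $K$ and rescale the spectral initialization and learning rate in proportion to $1/\sqrt{d\log K}$. They observed that the norm of a spectral layer is a maximum over modes, and that the maximum of $K^d$ independent Gaussians has order $\sqrt{d\log K}$.

This leaves two gaps. First, an Adam step has bounded entries, so its maximum contains no logarithm, and the steps at different modes are dependent. Second, a mode with almost no input energy has almost no effect on the loss, so it is unclear why the worst mode should matter.

The worst mode does matter when the network is a time stepper, because a rollout amplifies it repeatedly. McCabe et al. (2023) found that adding modes can improve short-term accuracy while causing an instability that starts at high frequencies. We therefore ask:

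<p align="center"><i>What do the worst Fourier modes of a trained FNO look like, and which scaling preserves them as K grows?</i></p>

**Theorem 1.1** (Informal version of Theorems 3.4, 3.6 and 3.7). *Train a deep nonlinear FNO with Adam on noisy labels, at learning rate $r/\sqrt{2Td\log K}$. A typical high mode barely moves, but the set of all high modes fills the region that a certain control system reaches with a budget set by $r$. For a given low-frequency limit, the test error is independent of $r$, while the high-frequency growth factor increases continuously and strictly to infinity.*

We make three contributions.

- We obtain the extreme-value limit of Adam training for deep nonlinear FNOs. It requires no independence between modes, no linearization in the weights, and no convergence of training.
- We deduce a sharp stability threshold and the rule that transfers it. In a noise-dominated regime we determine the limits of both the test error and the full spectral radius, starting from initialization.
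- We compute the limiting learning-rate landscape of the rollout error for damped dispersive equations.

## 2 Preliminaries

### 2.1 Operator learning with noisy labels

We work on $\mathbb T^d$ with normalized measure and Fourier basis $e_k$. Put $\langle k\rangle=1+|k|$ and $\gamma_k=\langle k\rangle^{-\alpha}$. A sample consists of an input and a label,
$$v=\sum_k\gamma_k\zeta_ke_k,\qquad \mathcal G^\dagger(v)+\sigma\xi .$$
Here $\mathcal G^\dagger$ is the solution operator and $\zeta,\xi$ are independent real white noises. This is a standard statistical model (de Hoop et al., 2023). The loss is the squared error without its parameter-free term, $\frac12\|\mathcal G_\theta(v)\|^2-\langle \mathcal G_\theta(v),\mathcal G^\dagger(v)+\sigma\xi\rangle$.

### 2.2 Fourier Neural Operators

Fix the width $m$ and depth $L$. The network maps scalar functions to scalar functions:
$$h_0=Pv,\qquad w_\ell=(W_\ell+\mathcal K_\ell)h_{\ell-1},\qquad h_\ell=\phi(w_\ell),\qquad \mathcal G_\theta(v)=Qh_L .$$
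The operator $\mathcal K_\ell$ multiplies mode $k$ by $R_{\ell,k}\in\mathbb C^{m\times m}$. We have $R_{\ell,-k}=\overline{R_{\ell,k}}$, and $R_{\ell,k}=0$ for $|k|_\infty>K$. The vector $\theta=(\theta_p)$ lists the free real coordinates of all weights.

### 2.3 Adam under μP

As in μP for adaptive optimizers (Yang and Littwin, 2023), gradients are brought to order one before they enter Adam. Let $\gamma_p=\gamma_k$ for a weight at mode $k$, and $\gamma_p=1$ for a pointwise weight. The normalized negative gradient is
$$g_p=\langle J_p,\ \xi+\mathsf e/\sigma\rangle,\qquad J_p=\partial_p\mathcal G_\theta(v)/\gamma_p,\qquad \mathsf e=\mathcal G^\dagger(v)-\mathcal G_\theta(v).$$
We clip it entrywise to $\bar g_p\in[-\Gamma,\Gamma]$, a device also used by Li, Yoo and Yang. Each step takes one fresh sample. In each coordinate, starting from $\mathsf m_0=\mathsf n_0=0$,
$$\mathsf m_t=\beta_1\mathsf m_{t-1}+(1-\beta_1)\bar g_t,\qquad \mathsf n_t^2=\beta_2\mathsf n_{t-1}^2+(1-\beta_2)\bar g_t^2,$$
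$$\theta_t=\theta_{t-1}+\eta\,\frac{\mathsf m_t/(1-\beta_1^t)}{\mathsf n_t/\sqrt{1-\beta_2^t}+\epsilon}.$$
The constants $\beta_1,\beta_2\in[0,1)$ and $\epsilon,\Gamma>0$ are arbitrary and fixed. Write $z=(\mathsf m,\mathsf n)$ and $U(z)=\mathsf m/(\mathsf n+\epsilon)$.

## 3 Theory

**Notations.** Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. The set $\Theta_A=\{\|\theta\|_\infty\le A\}$, with all modes allowed, is compact in the product topology.

### 3.1 Problem setup

**Assumption 3.1.** The activation is tanh or GELU, $\alpha>d$, and $\mathbb E|\widehat{\mathcal G^\dagger(v)}_k|^2\le C\gamma_k^2$.

**Definition 3.2** (Scaling). Let $\lambda=2d\log K$ and $T/\lambda\to\infty$. Fix $b\ge0$ and $r>0$. The pointwise weights start from fixed values, the spectral coordinates start from independent $\mathcal N(0,b^2/\lambda)$ variables, and
$$\eta=r/\sqrt{\lambda T}.$$
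The noise level $\sigma$ may depend on $K$. The *high band* is $\mathcal B_K=\{\kappa\le|k|_\infty\le K\}$, where $\kappa\to\infty$, $\kappa\le K/3$, and
$$\eta T\kappa^{-a}/\sigma\to0\quad\text{for some }a<\alpha.\tag{1}$$

For fixed $\sigma$, such a band exists whenever $T\le K^{2a}$. Note that $\eta T\to\infty$ and $\eta^2T\to0$.

Activations couple neighbouring modes, so we track each mode with its neighbours. A *configuration* is a bounded family $x=(x_{\ell,j})_{\ell\le L,\,j\in\mathbb Z^d}$ of complex $m\times m$ matrices. We use the metric $\sum_{\ell,j}2^{-|j|}\|x_{\ell,j}-x'_{\ell,j}\|$. The *window* at $k$ is $\theta^{[k]}=(R_{\ell,k+j})_{\ell,j}$. Our object is the set of trained windows
$$\mathcal C_K=\{\theta_T^{[k]}:k\in\mathcal B_K\}.$$

### 3.2 Deriving the limit

Given $\theta$ and $v$, let $D_\ell$ be multiplication by $\phi'(w_\ell)$. Let $A^x_\ell$ be the Fourier multiplier with symbol $W_\ell+x_{\ell,j}$. Define the forward and backward operators
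$$F^x_\ell=D_\ell A_\ell^x\cdots D_1A_1^xP,\qquad B^x_\ell=QD_LA^x_L\cdots A^x_{\ell+1}D_\ell,$$
viewed as matrices in the Fourier basis.

A real coordinate of $x$ is $q=(\ell,j,i,i',\iota)$. Here $j$ is its site, $(i,i')$ is the matrix entry, and $\iota\in\{1,\sqrt{-1}\}$ selects the real or imaginary part. A *local sample* is $\omega=(v,\zeta',\xi')$, where $\zeta',\xi'$ are i.i.d. standard complex Gaussian sequences on $\mathbb Z^d$, independent of each other and of $v$. The *local gradient* is
$$g_q(\theta,x;\omega)=2\operatorname{Re}\Big[\iota\,(F^x_{\ell-1}\zeta')_{j,i'}\ \overline{((B^x_\ell)^*\xi')_{j,i}}\Big].\tag{2}$$
Freeze $(\theta,x)$, and let $z_{t,q}$ be the stationary Adam state driven by i.i.d. local samples $(\omega_t)_{t\in\mathbb Z}$. The total displacement attributable to one sample is
$$\Delta_q(\theta,x)=\sum_{t\ge0}\Big(\mathbb E[U(z_{t,q})\mid\omega_{\le0}]-\mathbb E[U(z_{t,q})\mid\omega_{<0}]\Big).$$
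It lies in the real Hilbert space $\mathcal H$ of square-integrable functions of $(\omega_t)_{t\le0}$.

A *shape* $\Lambda\subset\mathbb Z^d$ is a product of $d$ factors, each equal to $\mathbb Z$ or to a half-line containing $0$. Its dimension is the number of factors equal to $\mathbb Z$. Half-lines describe windows next to the cutoff.

**Definition 3.3** (Reachable set). For a measurable path $\vartheta:[0,1]\to\Theta_A$, let $\mathcal R_{b,r}[\vartheta]$ be the set of endpoints $x(1)$ of
$$x_q(s)=b\,u_{0,q}+r\int_0^s\big\langle\Delta_q(\vartheta(s'),x(s')),\,u(s')\big\rangle_{\mathcal H}\,ds'.\tag{3}$$
The equation holds for sites in $\Lambda$, and $x_q=0$ at other sites. The shape and the controls range over all choices with
$$\|u_0\|_{\ell^2}^2+\int_0^1\|u(s)\|_{\mathcal H}^2\,ds\le\dim\Lambda/d.$$

**Theorem 3.4** (Main theoretical result). *Under Assumption 3.1 and Definition 3.2, for every $A$ and $\delta>0$,*
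$$\mathbb P\Big(\max_{t\le T}\|\theta_t\|_\infty\le A\ \text{ and }\ d_{\rm Hausdorff}\big(\mathcal C_K,\ \mathcal R_{b,r}[\theta_{\lfloor\,\cdot\,T\rfloor}]\big)>\delta\Big)\to0 .$$

To compare different runs, we separate out the behaviour of each fixed weight.

**Definition 3.5.** A deterministic measurable path $\vartheta:[0,1]\to\Theta_A$, continuous at $1$, is the *visible limit* of training if two conditions hold. The run stays in $\Theta_A$ w.h.p., and $\theta_{\lfloor sT\rfloor,p}\to\vartheta_p(s)$ in probability for every $s$ and $p$.

For example, bounded runs that settle at a fixed network within $o(T)$ steps have a visible limit that is constant on $(0,1]$.

The rest state $v=0$ is a fixed point of $\mathcal G_\theta$. The Jacobian there multiplies $e_k$ by $M_\theta(\theta^{[k]})$, where
$$M_\theta(x)=\phi'(0)^L\,Q(W_L+x_{L,0})\cdots(W_1+x_{1,0})P .$$

**Theorem 3.6** (Sharp threshold). *In the setting of Theorem 3.4, suppose training has visible limit $\vartheta$. Put $M=M_{\vartheta(1)}$ and $\rho(b,r)=\max_{\mathcal R_{b,r}[\vartheta]}|M|$. The following limits hold in probability.*

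*(a) The test error $\mathbb E_v\|\mathcal G_{\theta_T}(v)-\mathcal G^\dagger(v)\|^2$ tends to that of $\vartheta(1)$, and*
$$\max_{k\in\mathcal B_K}|M_{\theta_T}(\theta_T^{[k]})|\to\rho(b,r).$$

*(b) For every smooth $v$ and every $n$, restrict the Jacobian of the $n$-step rollout at $v$ to frequencies $|k|_\infty\ge\kappa$. Its $L^2$ operator norm has a limit that depends on the runs only through $(\vartheta,b,r)$.*

*(c) If $\nabla M(0)\ne0$, then $r\mapsto\rho(b,r)$ is continuous, strictly increasing and unbounded on $[0,\infty)$. If also $\rho(b,0)<1$, there is a unique $r_c$ with $\rho(b,r_c)=1$. W.h.p. the high band is linearly stable for $r<r_c$ and unstable for $r>r_c$. The critical learning rate is thus*
$$\eta_c=\frac{r_c}{\sqrt{2Td\log K}}.$$

The condition $\nabla M(0)\ne0$ holds whenever $QW_L\cdots W_1P\ne0$. The next theorem gives a regime where boundedness and the visible limit are both proved.

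**Theorem 3.7** (Training from initialization). *In the setting of Theorem 3.4, let $\phi=\tanh$ and $\eta T/\sigma\to\tau<\infty$. Then training has a visible limit. It is the unique bounded solution of $\dot\vartheta=\tau\mathcal V(\vartheta)$ that starts from the initial pointwise weights and zero spectral weights. The field $\mathcal V$, defined in Appendix A.4, does not depend on $(b,r)$. The spectral radius of $D\mathcal G_{\theta_T}(0)$ converges in probability to*
$$\max\Big\{\sup_k|M(\vartheta(1)^{[k]})|,\ \rho(b,r)\Big\}.$$

In this regime the limiting test error depends on $\tau$ alone. Suppose $b=0$, $\tau$ is small, and initially $0<|QW_L\cdots W_1P|<1$. Then the low modes are stable, and the whole network loses stability exactly at $r_c$.

### 3.3 Discussions on the result

**Regarding the mechanism.** Adam moves a noise-dominated mode at a speed that ignores how little energy the mode carries. The typical displacement is $\eta\sqrt T\to0$. A fluctuation of control energy $E$ has probability about $K^{-dE}$, so every fluctuation with $E<1$ occurs at some mode. Such a mode moves by order one, which changes its own gradients and those of its neighbours. This is why (3) is nonlinear.

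**Regarding nonlinear rollouts.** In the space $X_a$ of Appendix A.1, $\mathcal G_\theta(v)=D\mathcal G_\theta(0)v+O(\|v\|^2)$. For such a map, zero is exponentially stable if the spectral radius is below one, and Lyapunov unstable if it is above one (Henry, 1981, §5.1).

**Regarding the normalization.** Instability at large $r$ also holds when all gradients are normalized by the single number $\gamma_K$, which gives Adam with one damping constant and one clipping level. In Step 2 of Appendix A.2, take $\Lambda=\mathbb Z^d$ and centres with $|k|/K\to1$. The two normalizations agree asymptotically there.

### 3.4 The transfer rule

A proxy with $(K',T',\eta')$ and a target with $(K,T,\eta)$ have the same $(b,r)$ exactly when
$$\eta=\eta'\sqrt{\frac{T'\log K'}{T\log K}},\qquad \mathrm{Var}_{\rm init}=\mathrm{Var}'_{\rm init}\,\frac{\log K'}{\log K}.$$
For $T=T'$, this is the rule that μTransfer-FNO applies to the spectral weights. If the two families have the same visible limit, it transfers every quantity in Theorem 3.6. Under part (c), no other value of $r$ preserves the growth factor at the same $b$.

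Without rescaling, $b$ and $r$ are multiplied by $\sqrt{\log K/\log K'}$. If this factor tends to a constant above one, a proxy tuned close enough to its threshold gives an unstable target.

Equality of the visible limits is a separate requirement. In Theorem 3.7, with a common $\sigma$, it requires $T/T'\sim\log K/\log K'$.

## 4 Optimal Learning Rates for Dispersive Equations

We now show that the threshold can determine the optimal learning rate at a fixed noise level. Let $\mathcal G^\dagger$ be a Fourier multiplier with $|\mu_k|=\mu\in(0,1)$, such as the time-one map of a damped transport or Airy equation. Let the model be one scalar spectral layer $\mathcal G_\theta=\mathcal K$, initialized at zero. Take $d/2<\alpha<d$, which includes the Kolmogorov spectrum $\alpha=d/2+1/3$. The rollout error is
$$\mathcal E=\sum_{n\ge1}\mathbb E_v\|\mathcal K^nv-(\mathcal G^\dagger)^nv\|^2=\sum_k\gamma_k^2\sum_{n\ge1}|R_k^n-\mu_k^n|^2 .$$
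For this model $\|\Delta_q\|$ depends only on Adam's constants. Put $r_c=1/\|\Delta_q\|$.

**Theorem 4.1.** *Fix $\sigma>0$. There are $c,c_1>0$ such that the following holds for $\log K\ll T\le K^c$ and $\eta=r/\sqrt{\lambda T}$. If $r>r_c$, then $\mathcal E=\infty$ w.h.p. If $0<r<r_c$, then*
$$(T/\lambda)^{1-d/(2\alpha)}\,\mathcal E\to c_1r^{d/\alpha-2}\quad\text{in probability.}$$

The limiting landscape decreases strictly up to $r_c$ and is infinite beyond it. Consider a finite grid of values of $r$ that avoids $r_c$ and contains a smaller value. W.h.p., proxy and target both select its largest value below $r_c$. Thus the rule of Section 3.4 transfers the optimal learning rate.

## 5 Related Works

### 5.1 Stability of neural PDE solvers

McCabe et al. (2023) link high-frequency instability to aliasing and to large singular values, and propose spectral normalization. Our mechanism operates without aliasing. Floryan (2024) studies gradient training of linear simulators, where low-energy directions are learned slowly and retain their initialization. Ainslie et al. (2026) analyze rollouts through the spectrum of the trained Jacobian. Koshizuka et al. (2024) study signal propagation in FNOs at initialization. To our knowledge, the extreme modes of a trained nonlinear FNO had not been determined.

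### 5.2 μP and hyperparameter transfer

The closest work is Li, Yoo and Yang (2025), which builds on Yang et al. (2022). The factor $\sqrt{d\log K}$ and its interpretation as a maximum over modes are theirs. For width scaling, Hayou (2025) proves learning-rate transfer in deep linear networks, and Ghosh et al. (2025) quantify when transfer is useful. Wen et al. (2026) and Sakai and Imaizumi (2026) treat growing horizons in linear models.

### 5.3 Limit theorems

The form of our limit follows Strassen (1964) and Freidlin and Wentzell (2012). The martingale decomposition is the method of Gordin (1969) and Benveniste et al. (1990). Averaged and noise-dominated limits of Adam appear in Dereich et al. (2025) and Malladi et al. (2022). Lemma A.5 combines the likelihood mixtures of sparse detection (Ingster, 1997) with the overlap argument for directed polymers (Comets et al., 2003). Windows and norm localization come from the theory of limit operators (Lindner and Seidel, 2014).

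## 6 Conclusions and Limitations

**Conclusions.** The factor $\sqrt{d\log K}$ arises from noise accumulated over many Adam steps. The quantity $\eta\sqrt{2Td\log K}$ controls the worst modes of a deep nonlinear FNO. Given the visible limit and the initialization scale, it determines high-frequency stability.

**Limitations.** Label noise is essential to our argument, so we do not explain the noise-free, one-step experiments of Li, Yoo and Yang. We use the continuum model, one sample per step, a constant learning rate and no weight decay. We give no convergence rates. For deep networks at fixed $\sigma$, we do not prove that the weights stay bounded or that a visible limit exists. Optimality of the critical rate is proved only in Section 4.

## A Omitted theoretical results

### A.1 Technical lemmas

Estimates are uniform over bounded sets of $\theta$ and $x$. Constants do not depend on $K$ or on the mode. Increasing $a$ preserves (1), so assume $\max(d,\alpha-1)<a<\alpha$. Let $X_a$ have the norm $\|f\|_a=\sup_k\langle k\rangle^a|\hat f_k|$. Gaussian tail bounds show that $\|v\|_a$ has all moments and is arbitrarily small with positive probability.

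We use Freedman's (1975) inequality. A martingale starting at zero, with increments bounded by $c$ and predictable variance at most $V$, ever exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2V+2cy))$.

**Lemma A.1** (Decay). *The functions $h_\ell$ and $\phi'(w_\ell)$ are bounded in $X_a$. The $(j,j')$ entries of $F^x_\ell$ and $B^x_\ell$ are $O(\langle j-j'\rangle^{-a})$. In these norms, all are locally Lipschitz in $(\theta,x,v)\in\ell^\infty\times\ell^\infty\times X_a$. The constants are polynomial in $\|v\|_a$. For fixed $v$, each entry is continuous in $(\theta,x)$ for the product topology.*

*Proof.* Since $a>d$, both $X_a$ and the matrices with the stated decay form algebras. Let $\Phi$ be $\phi$ or one of its derivatives, and choose $d/2<s_0<a-d/2$. Then $X_a\subset H^{s_0}$, and functions in $H^{s_0}$ have summable Fourier coefficients. Moser's estimate (Taylor, 2011, Ch. 13) states
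$$\|\Phi(f)\|_{H^{s_0}}\le C(1+\|f\|_\infty)^C(1+\|f\|_{H^{s_0}}).$$
So $\|\widehat{\Phi(f)}\|_{\ell^1}$ is polynomially bounded in $\|f\|_a$. The chain rule reads
$$k\,\widehat{\Phi(f)}_k=\sum_j\widehat{\Phi'(f)}_{k-j}\;j\hat f_j.\tag{4}$$
It extends from Fourier partial sums to $f\in X_a$ because $j\hat f_j$ is bounded.

Fix $0<\delta<\min(1,a-d)$ and $c\ge0$. The terms with $|j|\ge|k|/2$ total at most $C\langle k\rangle^{1-a}\|f\|_a\|\widehat{\Phi'(f)}\|_{\ell^1}$. The others total at most $C\langle k\rangle^{1-c-\delta}\|f\|_a\|\Phi'(f)\|_c$. Thus a polynomial bound in $X_c$ for all $\Phi$ improves to one in $X_{\min(a,c+\delta)}$. Starting from $c=0$, we reach $c=a$.

The bounds follow layer by layer. The Lipschitz bounds follow from $\Phi(f)-\Phi(f')=(f-f')\int_0^1\Phi'(f'+t(f-f'))\,dt$. Finally, bounded coordinatewise convergence makes multipliers converge strongly on $L^2$. Hence the features converge in $L^2$, and the $D_\ell$ and their products with multipliers converge strongly. ∎

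Write $g_p^0=\langle J_p,\xi\rangle$, and let $k+q$ denote the coordinate $q$ shifted by $k$.

**Lemma A.2** (Gradients).

*(i) As maps into $L^2(\mathbb P)$, $g^0_p(\theta)$ and $g_q(\theta,x)$ are product-continuous, and are $\ell^\infty$-Lipschitz uniformly in $p,q$.*

*(ii) At mode $k$, $\mathbb E|g_p-g_p^0|\le C\langle k\rangle^{-a}/\sigma$.*

*(iii) A sample can be coupled with a local sample so that, for each $q$, $g^0_{k+q}(\theta)-g_q(\theta,\theta^{[k]};\omega)\to0$ in $L^2$ as $|k|\to\infty$, uniformly in $\theta$. If also $|k'|,|k\pm k'|\to\infty$, this can be done at both modes with the first $\xi'$ independent of the rest of the two local samples.*

*Proof.* Write $F_\ell,B_\ell$ for the operators with $x=\theta^{[0]}$. For $p=(\ell,k,i,i',\iota)$ with $k\ne0$, and real $f$,
$$\langle J_p,f\rangle=2\operatorname{Re}\Big[\iota\,\gamma_k^{-1}\hat h_{\ell-1,i'}(k)\ \overline{(B_\ell^*f)_{k,i}}\Big].\tag{5}$$
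Iterating (4) gives $k\hat h_\ell(k)=\sum_j(F_\ell)_{k,j}\,j\hat v_j$. Therefore
$$\gamma_k^{-1}\hat h_\ell(k)=\sum_j(F_\ell)_{k,j}\,c_{k,j}\,\zeta_j,\qquad c_{k,j}=\frac{j\cdot k}{|k|^2}\,\frac{\gamma_j}{\gamma_k}.\tag{6}$$
For $|j|\ge|k|/2$, the factor $c_{k,j}$ is bounded, and it tends to one when $j-k$ is fixed. Also,
$$\sum_{|j|<|k|/2}\langle k-j\rangle^{-a}|c_{k,j}|\le C\langle k\rangle^{\alpha-a-1}\sum_{|j|<|k|}\langle j\rangle^{1-\alpha}\to0 .$$
Hence $\sum_j\langle k-j\rangle^{-a}|c_{k,j}-1|\to0$.

By Lemma A.1, the quantity (6) and its Lipschitz constant in $\theta$ have moments bounded uniformly in $k$. This proves (i) for these $p$. For the finitely many other $p$, and for $g_q$, Lemma A.1 applies directly. For (ii), take $f=\mathsf e$ in (5) and use $\|\hat{\mathsf e}_j\|_{L^2(\mathbb P)}\le C\langle j\rangle^{-a}$.

For (iii), multiplication operators commute with frequency shifts. So $(F_\ell)_{k+j,k+j'}=(F_\ell^{\theta^{[k]}})_{j,j'}$, and likewise for $B_\ell$. Choose $\varrho\to\infty$ with $\varrho\le|k|/4$. Put $(\zeta'_j,\xi'_j)=(\zeta_{k+j},\xi_{k+j})$ for $|j|\le\varrho$, and use fresh variables for other $j$. Resample the coefficients of $v$ within distance $\varrho$ of $\pm k$.

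The result is a local sample. The change in $v$ tends to zero in $X_a$, in every moment. The tails of the sums are $O(\varrho^{d-a})$. Comparing (5) and (6) with (2) gives the claim. For two modes, choose disjoint neighbourhoods and resample both. ∎

**Lemma A.3** (Martingale decomposition). *There is $C_0$, depending only on Adam's constants, with $|\Delta_q|\le C_0$. The maps $\Delta_q$ have the continuity properties in Lemma A.2(i). Up to and including the exit time from $\Theta_A$,*
$$\theta_{t,p}=\theta_{0,p}+\eta\sum_{t'\le t}(N_{t',p}+S_{t',p})+O(\eta+\eta^2t),\tag{7}$$
*where $N$ is a martingale difference with $|N|\le C_0$, and $|S_{t,p}|\le C\langle k\rangle^{-a}/\sigma$ at mode $k$. The same holds from any starting time.*

*Proof.* Write $z_t=\Psi(z_{t-1},g_t)$. The map $\Psi$ is Lipschitz in $g$ and contracts $z$ by $\beta=\max(\beta_1,\sqrt{\beta_2})<1$. Bias correction changes step $t$ by $O(\eta\beta^t)$.

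Consider the chain driven by i.i.d. copies of $g_p^0(\theta)$. Their signs are symmetric given their magnitudes, so
$$H_p(\theta,z):=\sum_{t\ge0}\mathbb E_zU(z_t)=\mathsf m\sum_{t\ge0}\beta_1^t\,\mathbb E_z\frac1{\mathsf n_t+\epsilon}.\tag{8}$$
This function is bounded by $\Gamma/(\epsilon(1-\beta_1))$ and is Lipschitz in $(\theta,z)$, uniformly in $p$. Put $\chi_p=H_p-U$, so that $\chi_p(\theta,z)=\mathbb EH_p(\theta,\Psi(z,g_p^0))$. In the actual run, define
$$N_t=H_p(\theta_{t-1},z_t)-\mathbb E_{t-1}H_p(\theta_{t-1},z_t),\qquad S_t=\mathbb E_{t-1}H_p(\theta_{t-1},z_t)-\chi_p(\theta_{t-1},z_{t-1}).$$
Then $U(z_t)=N_t+S_t+\chi_p(\theta_{t-1},z_{t-1})-\chi_p(\theta_{t-1},z_t)$. The last two terms telescope with error $O(\eta)$ per step. Lemma A.2(ii) bounds $S_t$.

The same construction for local gradients gives $\Delta_q=H_q(z_{0,q})-\chi_q(z_{-1,q})$. Its properties follow from (8), contraction and Lemma A.2(i). ∎

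Split training into $I=\lfloor T/n\rfloor$ blocks of length $n$. Let $X_{i,p}$ be the sum of $\eta N_{t,p}$ over block $i$, and let $\mathbb E_{i-1}$ condition on the start of that block.

**Lemma A.4** (Covariances). *One can choose $n\to\infty$ with $\lambda\eta n\to0$ so that the following holds. Fix $q,q'$. If a block starts at $\theta\in\Theta_A$, then for $k,k'\in\mathcal B_K$ and trained coordinates,*
$$\lambda I\,\mathbb E_{i-1}[X_{i,k+q}X_{i,k'+q'}]=\begin{cases}r^2\langle\Delta_q,\Delta_{q'}\rangle(\theta,\theta^{[k]})+o(1),&k=k',\\ o(1),&|k\pm k'|\ge\log K.\end{cases}$$
*The errors have deterministic bounds, uniform in $i,k,k'$.*

*Proof.* First fix $n$. Within a block, $\theta$ changes by $O(\eta n)$. By Lemma A.2, the clipped gradients are within $o(1)$ in $L^2$ of i.i.d. clipped local gradients. Replacing the initial Adam state by a stationary one changes $\sum U(z_t)$ by $O(1)$, by contraction.

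Apply the telescoping identity to both chains. It shows that $X_{i,k+q}/\eta$ is within $C+o(1)$ in $L^2$ of a sum of $n$ time shifts of $\Delta_q$. These shifts are martingale differences, so two such sums at the same mode have covariance $n\langle\Delta_q,\Delta_{q'}\rangle$. At distant modes the covariance is zero, since reversing the sign of all the first $\xi'$ reverses only the first sum.

The error in the claim is therefore $O(n^{-1/2})+o(1)$. Let $n\to\infty$ slowly, diagonalizing over $q,q'$. ∎

The next lemma replaces independence between modes.

**Lemma A.5** (Selection). *Let $\mathsf N=|\mathcal S|\to\infty$. For $k\in\mathcal S$ and $i\le I$, let $Y_{i,k}$ be scalar martingale differences and $V_{i,k}$ vector martingale differences of fixed dimension. Assume these deterministic bounds, uniformly in the indices, with $\varpi<1$ fixed:*

- *$|Y|,|V|=o(1)$, and their conditional second moments are $O(I^{-1}\log\mathsf N)$;*
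- *$\sum_i\mathbb E_{i-1}Y_{i,k}^2\le2\varpi\log\mathsf N$;*
- *$\mathbb E_{i-1}Y_{i,k}Y_{i,k'}=o(I^{-1}\log\mathsf N)$ for $k\ne k'$.*

*Then for each $\delta>0$, w.h.p. some $k$ satisfies*
$$\max_{i_0\le I}\Big|\sum_{i\le i_0}\big(V_{i,k}-\mathbb E_{i-1}[V_{i,k}Y_{i,k}]\big)\Big|\le\delta\log\mathsf N.\tag{9}$$

*Proof.* Put $\mathcal W_{i,k}=\prod_{i'\le i}(1+Y_{i',k})$ and $Z_i=\sum_k\mathcal W_{i,k}$. Taylor expansion gives $\mathbb E\mathcal W_{I,k}^{1+\varepsilon}\le\mathsf N^{\varepsilon(1+\varepsilon)\varpi+o(1)}$. Choose $\varepsilon>0$ with $(1+\varepsilon)\varpi<1$. Doob's inequality and a union bound give $c>0$ such that w.h.p. every $\mathcal W_{i,k}$ is at most $\mathsf N^{1-2c}$.

Stop when this bound fails or when $Z_i<\mathsf N^{1-c}$. We have $Z_i/Z_{i-1}=1+\bar Y_i$, where $\bar Y_i$ is an average of the $Y_{i,k}$ with predictable weights. Up to the stopping time these weights are at most $\mathsf N^{-c}$. Hence $\sum\mathbb E_{i-1}\bar Y_i^2=o(\log\mathsf N)$, and uniformly up to that time,
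$$\log(Z_i/\mathsf N)\ge\sum\bar Y-\sum\bar Y^2\ge-o_{\mathbb P}(\log\mathsf N).$$
So w.h.p. we never stop, and $Z_I\ge\mathsf N^{1-o(1)}$.

Under the probability measure $\mathcal W_{I,k}\,d\mathbb P$, the sum in (9) is a martingale with increments $o(1)$ and predictable variance $O(\log\mathsf N)$. By Freedman's inequality, (9) fails under this measure with probability at most $\mathsf N^{-c'}$. The total weight $\sum\mathcal W_{I,k}$ of the failing indices thus has mean at most $\mathsf N^{1-c'}$. W.h.p. it is smaller than $Z_I$, so some index does not fail. ∎

Training paths need not converge, so we extend Definition 3.3. Let $\nu$ be a probability measure on $[0,1]\times\Theta_A$ whose first marginal is Lebesgue measure. Define $\mathcal R[\nu]$ by using controls $u(s,\theta)\in L^2(\nu;\mathcal H)$ and integrating against $\nu$ in (3) and in the budget. A path corresponds to the image of Lebesgue measure on its graph.

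Picard iteration and Gronwall's inequality in $\ell^\infty$ show that (3) has a unique bounded solution. It depends continuously on $(r,u_0,u)$, uniformly over bounded controls.

A *test* is a vector $\psi_0$ together with a step function $\psi(s)$, both supported on finitely many coordinates over $\Lambda$. Put
$$\Xi(x)=2\psi_0\cdot x(0)+2\int\psi\cdot dx-b^2|\psi_0|^2-r^2\int\Big\|\sum_q\psi_q(s)\Delta_q(\theta,x(s))\Big\|^2d\nu .$$

**Lemma A.6** (Control system). *A bounded continuous path that vanishes off $\Lambda$ solves (3) within the budget if and only if $\Xi(x)\le\dim\Lambda/d$ for all tests with rational values and breakpoints. The set $\mathcal R[\nu]$ is compact and is Hausdorff-continuous under weak convergence of $\nu$.*

*Proof.* Necessity is Cauchy–Schwarz. Conversely, the inequalities extend to all tests by continuity. Optimizing over multiples of a test gives
$$\Big|\psi_0\cdot x(0)+\int\psi\cdot dx\Big|\le\sqrt{\dim\Lambda/d}\ \Big\|\Big(b\psi_0,\ r\sum_q\psi_q\Delta_q\Big)\Big\|_{\ell^2\oplus L^2(\nu;\mathcal H)}.$$
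The Riesz theorem supplies $(u_0,u)$.

Now let $\nu_n\to\nu$. Admissible paths are uniformly bounded and $\frac12$-Hölder. Along a subsequence they converge uniformly, and their shapes converge to a shape of no smaller dimension. Each $\Delta_q$ is uniformly continuous on compact sets, so the test inequalities pass to the limit. Hence all limit points of $\mathcal R[\nu_n]$ lie in $\mathcal R[\nu]$. Taking $\nu_n=\nu$ gives compactness.

For the reverse inclusion, continuous controls with strict slack in the budget reach a dense subset of $\mathcal R[\nu]$. Shapes of dimension zero give only $x=0$, which $\mathbb Z^d$ also gives. Such a control is admissible for $\nu_n$ when $n$ is large. Its solutions converge by compactness and uniqueness. ∎

### A.2 Proof of Theorem 3.4

Set $X_i=0$, and stop the corresponding variance terms, from the first block that starts outside $\Theta_A$. This changes nothing on the event in the theorem. All conclusions below concern that event.

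Let $\nu_K$ be the measure of the training path, and let $x^k(s)=\theta^{[k]}_{\lfloor sT\rfloor}$. By (1) and (7), for fixed $q$ and uniformly in $k\in\mathcal B_K$ and $s$,
$$x^k_q(s)=x_q^k(0)+\sum_{i\le sI}X_{i,k+q}+o(1).$$
Fix an integer $n_0$. By Freedman's inequality and a union bound, w.h.p. all these paths oscillate by at most $C/\sqrt{n_0}$ on each interval $[j/n_0,(j+1)/n_0]$. This is the equicontinuity used in Step 3.

**Step 1: no mode exceeds the budget.** Fix a shape $\Lambda$ of dimension $d'$ and a test. Consider the $k\in\mathcal B_K$ for which $[-K,K]^d-k$ contains the support of the test and shares the finite endpoints of $\Lambda$. There are at most $(2K+1)^{d'}$ of them.

A centred variable with $|Y|=o(1)$ satisfies $\mathbb Ee^Y\le\exp((\frac12+o(1))\mathbb EY^2)$. Apply this conditionally to $Y=\lambda\sum_q\psi_qX_{i,k+q}$, and use Lemma A.4 and the Gaussian initial law. With $\Xi$ computed from $\nu_K$, Markov's inequality gives
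$$\mathbb P\big(\Xi(x^k)>d'/d+\delta\big)\le e^{-\frac\lambda2(d'/d+\delta-o(1))}=K^{-d'-d\delta+o(1)}.$$
So w.h.p. $\Xi(x^k)\le d'/d+\delta$ for all these $k$.

**Step 2: every control is followed by some mode.** Fix the following data:

- a shape $\Lambda$ of dimension $d'\ge1$ and a finite set $\mathcal Q$ of coordinates over it;
- a vector $u_0$ supported in $\mathcal Q$, taken to be zero if $b=0$;
- a continuous control $u(s,\theta)$;
- numbers $E,\delta>0$ with $|u_0|^2+E<d'/d$.

Choose centres $k$ that share the finite endpoints of $\Lambda$, with their free coordinates in $[K/2,3K/4]$ at spacing $\lceil\log K\rceil$. There are $K^{d'-o(1)}$ of them. Let $\mathcal S$ consist of those whose initial coordinates in $\mathcal Q$ are within $\lambda^{-1/4}$ of $bu_0$. Centres are retained independently with probability $K^{-d|u_0|^2+o(1)}$. Thus w.h.p.
$$2\log|\mathcal S|=\lambda\,(d'/d-|u_0|^2+o(1)).$$
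Condition on such an initialization.

At $(s,\theta,x)$, let $G$ be the Gram matrix of $(\Delta_q)_{q\in\mathcal Q}$ and let $y_q=\langle\Delta_q,u\rangle$. Define the bounded feedback $\psi=(G+\delta\,\mathrm{Id})^{-1}y$. The singular value decomposition gives
$$\psi^\top G\psi\le\|u\|^2,\qquad |G\psi-y|\le\sqrt\delta\,\|u\|.$$
Evaluate $\psi$ at the start of each block with $x=x^k$, and put
$$V_{i,k}=\lambda(X_{i,k+q})_{q\in\mathcal Q},\qquad Y_{i,k}=r^{-1}\psi\cdot V_{i,k}.$$
Set $Y=0$ as soon as the running sum of $\|u\|^2/I$ would exceed $E$.

By Lemma A.4, $\sum_i\mathbb E_{i-1}Y_{i,k}^2\le\lambda(E+o(1))$, and the other hypotheses of Lemma A.5 hold. Before stopping, $\mathbb E_{i-1}[V_{i,k}Y_{i,k}]=(\lambda r/I)(G\psi+o(1))$. So w.h.p., unless stopping occurs, some $k$ satisfies, for all $s$ and all $q\in\mathcal Q$,
$$x_q^k(s)=bu_{0,q}+r\int_{s'\le s}\langle\Delta_q(\theta,x^k(s')),u(s',\theta)\rangle\,d\nu_K+O(\sqrt\delta)+o(1).\tag{10}$$
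The constant in $O(\sqrt\delta)$ depends only on $r$ and $\sup\|u\|$.

**Step 3: conclusion.** Restrict the data in Steps 1 and 2 to countable dense families. Every subsequence of $K$ has a further subsequence along which, almost surely, each of the statements above eventually holds. Fix such an outcome. Take any further subsequence on which the weights stay in $\Theta_A$ and $\nu_K\to\nu$ weakly.

By equicontinuity, every sequence of windows has a subsequence whose paths and shapes converge. Step 1 and Lemma A.6 put the limiting endpoint in $\mathcal R[\nu]$.

Conversely, suppose $\int\|u\|^2d\nu<E$. Then stopping does not occur in Step 2 for large $K$. Let $\delta\to0$ and let $\mathcal Q$ exhaust the coordinates over $\Lambda$, both slowly. By (10), compactness and uniqueness, the selected paths converge to the solution of (3). The endpoints obtained this way are dense in $\mathcal R[\nu]$.

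Thus $\mathcal C_K\to\mathcal R[\nu]$. Lemma A.6 gives $\mathcal R[\nu_K]\to\mathcal R[\nu]$ as well. The measures $\nu_K$ lie in a weakly compact set, so the theorem follows. ∎

### A.3 Proof of Theorem 3.6

**(a)** The measures $\nu_K$ converge in probability to the measure of $\vartheta$. Theorem 3.4 and Lemma A.6 give $\mathcal C_K\to\mathcal R:=\mathcal R_{b,r}[\vartheta]$. Both $M_\theta(x)$ and the test error are product-continuous, which proves (a).

**(b)** Let $\mathcal J^x$ be the product of the operators $QF_L^x$ along the $n$-step rollout of $v$ under $\vartheta(1)$. We show that the limit is $\sup_{x\in\mathcal R}\|\mathcal J^x\|$. If $\theta_T^{[k]}\to x$, the actual Jacobian shifted by $k$ converges strongly to $\mathcal J^x$, as in Lemma A.1. Step 2 supplies such centres with $|k|_\infty\ge K/2$, which gives the lower bound.

For the upper bound, Lemma A.1 approximates the Jacobian uniformly by a matrix of fixed bandwidth $w$. Partition $\mathbb Z^d$ into cubes of side $w'\gg w$ and delete sites within $w$ of their boundaries. For any unit vector, some translate of the partition deletes only $O(w/w')$ of its mass. The remaining pieces have orthogonal images. So the norm is nearly attained on one cube of fixed size. Along a subsequence, either this cube stays within bounded distance of $\mathcal B_K$, or its windows tend to $0\in\mathcal R$. Both cases give the upper bound.

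**(c)** Continuity follows from the Gronwall estimate for (3). The other claims use the following fact.

*Claim.* There is $c>0$ with this property. Let $\theta=\vartheta(1)$, let $x$ be bounded, and let $f=\operatorname{Re}(\varsigma M)$ with $|\varsigma|=1$ and $\nabla f(x)\neq0$. Then some bounded $u_*\in\mathcal H$ with $\mathbb E|u_*|\le1/C_0$ satisfies
$$\sum_q\partial_qf(x)\,\langle\Delta_q(\theta,x),u_*\rangle\ge c\,\|\nabla f(x)\|_1.\tag{11}$$

At $v=0$, all operators in (2) are diagonal in frequency. So $g_q=2\operatorname{Re}(\partial_qM\,\zeta'_0\overline{\xi'_0})$ for $q$ at site $0$. Let $\mathcal A$ be the event that $g_q(\omega_0)\operatorname{sign}(\partial_qf)\ge\Gamma$ for all $q$ with $\partial_qf\ne0$. This event has positive probability: take $\zeta_0'\overline{\xi_0'}$ near a large positive multiple of $\varsigma$, and then take $\|v\|_a$ small.

Let $\mathcal A'$ be its image under $\xi'\mapsto-\xi'$, and put $u_*=(1_{\mathcal A}-1_{\mathcal A'})/(2C_0\mathbb P(\mathcal A))$. For the coordinates concerned, passing from $\mathcal A'$ to $\mathcal A$ leaves $\mathsf n_0$ unchanged and changes $\mathsf m_0$ by $2(1-\beta_1)\Gamma\operatorname{sign}(\partial_qf)$. By (8),
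$$\operatorname{sign}(\partial_qf)\,\langle\Delta_q,u_*\rangle\ge\frac{(1-\beta_1)\Gamma}{C_0(\Gamma+\epsilon)}.$$
This proves the claim. Also, $M$ is linear in $W_L+x_{L,0}$, so
$$\|\nabla f(x)\|_1\ge f(x)/(A+\|x\|_\infty).\tag{12}$$

*Strict monotonicity.* Let $r<r'$, and take a maximizing trajectory at $r$. If its shape has dimension zero or $\rho(b,r)=0$, use the zero trajectory with $\Lambda=\mathbb Z^d$. Choose $\varsigma$ so that $f=|M|$ at the endpoint. There $\nabla f\ne0$, by (12) or because $M$ is holomorphic with $\nabla M(0)\neq0$.

At $r'$, the same trajectory has controls $(u_0,ru/r')$. Either the budget has slack or the second control vanishes. Add $\delta u_*1_{[1-h,1]}$ to the second control, with $u_*$ chosen at the endpoint. If there was no slack, restore the budget by multiplying $u_0$ by $1-O(\delta^2)$.

By Gronwall's inequality and continuity of $\vartheta$ at $1$, the endpoint coordinates at site $0$ change by
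$$r'\delta h\,\big(\langle\Delta_q,u_*\rangle+o_h(1)\big)+O(\delta^2).$$
Choose $h$ small and then $\delta$ small. By (11), $f$ increases.

*Unboundedness.* First consider the system with $\theta=\vartheta(1)$ frozen, $r=1$ and $\Lambda=\mathbb Z^d$. The controls in the claim move every coordinate at speed at most one. Choose $\varsigma$ with $f(0)\ge0$. A short move from $0$ reaches a point with $f=f_1>0$ and $\|x\|_\infty\le1$.

Fix $s_1>0$. The set $\{\|x\|_\infty\le1+s_1,\ f\ge f_1\}$ is compact. Cover it by finitely many open sets, on each of which one control satisfies (11) with $c/2$. Switching among these controls at short equal intervals gives $\dot f\ge cf/(2(A+1+s))$ for $s\le s_1$, by (12). So $f$ can be made arbitrarily large.

Now compress this control into $[1-h,1]$ and use it along $\vartheta$ with $u_0=0$. As $h\to0$, the endpoint converges to the frozen one, by compactness and uniqueness. For fixed $h$ the control has finite energy, so after division by $r$ it is admissible for large $r$. ∎

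### A.4 Proof of Theorem 3.7

Here $\sigma\to\infty$. For bounded $\Phi$ and $y\in L^2$, the Cameron–Martin formula gives
$$|\mathbb E\Phi(\xi+y)-\mathbb E\Phi(\xi)|\le\|\Phi\|_\infty\|y\|,$$
$$\mathbb E\Phi(\xi+y)-\mathbb E\Phi(\xi)=\mathbb E[\Phi(\xi)\langle\xi,y\rangle]+O(\|\Phi\|_\infty\|y\|^2).$$
Apply both to $S_{t,p}$, conditionally on $v$, with $y=\mathsf e/\sigma$.

**Boundedness.** Since tanh is bounded, the first estimate gives $|S_{t,p}|\le C(1+\|\theta_{t-1}\|_\infty)/\sigma$, with $C$ independent of $A$. W.h.p. the initial weights and all martingale terms in (7) are also bounded independently of $A$. Gronwall's inequality bounds the run, up to its exit time, by a constant independent of $A$. For larger $A$, exit therefore does not occur w.h.p.

**The limit.** The second estimate gives $\sigma S_{t,p}=f_p(\theta_{t-1},z_{t-1})+O(1/\sigma)$, where
$$f_p(\theta,z)=\mathbb E\big[H_p(\theta,\Psi(z,g^0_p))\,\langle\xi,\mathsf e\rangle\big].$$
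Define $\mathcal V_p(\theta)$ as the mean of $f_p(\theta,\cdot)$ under the stationary law of Adam driven by $g^0_p(\theta)$. By Lemmas A.1–A.3, $\mathcal V$ is product-continuous and $\ell^\infty$-Lipschitz on bounded sets.

On a block of fixed length $n$ starting at $\theta$, couple $z_t$ to this stationary chain. Contraction shows that the conditional mean of the block average of $\sigma S_{t,p}$ is $\mathcal V_p(\theta)+O(1/n)+o(1)$. The deviations from these conditional means are bounded martingale differences, so their average over the blocks vanishes. For fixed $p$, the martingale in (7) also vanishes, because $\eta^2T\to0$. Letting $n\to\infty$ gives, uniformly in $s$,
$$\theta_{\lfloor sT\rfloor,p}=\theta_{0,p}+\tau\int_0^s\mathcal V_p(\theta_{\lfloor s'T\rfloor})\,ds'+o_{\mathbb P}(1).$$
Compactness and uniqueness identify the visible limit.

**The spectral radius.** Condition (1) now holds for every $\kappa\to\infty$. Choose $\kappa$ growing so slowly that the modes below it converge uniformly to those of $\vartheta(1)$. Theorem 3.6(a) handles $\mathcal B_K$. The multipliers beyond $K$ tend to $M(0)$, and $|M(0)|\le\rho(b,r)$. ∎

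### A.5 Proof of Theorem 4.1

**One coordinate.** Let $\delta_t$ be a real coordinate of $\mu_k-R_k$, and put $\varkappa=\gamma_k\delta/\sigma$. For $k\ne0$ the gradient is $g^0+2|\zeta_k|^2\varkappa$, where $g^0$ is conditionally $\mathcal N(0,2|\zeta_k|^2)$. The mode $k=0$ is the same with a real Gaussian and without the factors $2$.

Let $\bar U(\varkappa)$ be the stationary mean update at frozen $\varkappa$. It is Lipschitz, and
$$\bar U(\varkappa)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\mathbb E\frac{\bar g_{-j}}{\mathsf n_0+\epsilon}.$$
Given the other gradients, each integrand is an odd nondecreasing function of $g_{-j}$. On $(-\Gamma,\Gamma)$ its derivative lies between $\epsilon/(\Gamma+\epsilon)^2$ and $1/\epsilon$. Hence $\bar U(\varkappa)/\varkappa$ is positive and bounded. By dominated convergence it tends to some $c_0>0$ as $\varkappa\to0$.

The transition operator $\mathsf P_\varkappa$ of Adam contracts the Lipschitz seminorm by $\beta$. The gradient law is Lipschitz in $\varkappa$ in total variation, so
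$$\operatorname{Lip}((\mathsf P_\varkappa-\mathsf P_{\varkappa'})f)\le C|\varkappa-\varkappa'|\operatorname{Lip}f.$$
By the resolvent identity, the solution of $H-\mathsf P_\varkappa H=U-\bar U(\varkappa)$ with $H(0)=0$ is bounded and Lipschitz in $\varkappa$. Telescoping as in Lemma A.3 gives an adapted $\tilde\delta_t=\delta_t+O(\eta)$ with
$$\tilde\delta_t=\tilde\delta_{t-1}-\eta\,\bar U(\gamma_k\tilde\delta_{t-1}/\sigma)-\eta N_t+O(\eta^2),\tag{13}$$
where $N_t$ is a bounded martingale difference.

**Stability.** Outside the segment between $0$ and $\delta_0$, the drift in (13) points toward that segment. So the distance to it is at most the oscillation of $\eta\sum N_t$, plus $o(1)$. This oscillation exceeds a fixed $y$ with probability at most $2K^{-c'y^2/r^2}$. In particular, all weights are bounded w.h.p.

The proof of Theorem 3.4 now applies with $\kappa=T^{1/\alpha}$. Indeed, $F=B=\mathrm{Id}$ here, so Lemma A.2 is immediate with $a=\alpha$ and does not need $\alpha>d$. The $\Delta_q$ do not depend on $(\theta,x)$ and have a common norm. They are nonzero, because (8) shows that they correlate with the sign of the current gradient. They are orthogonal, by independence across sites and by conjugation symmetry within a site.

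The reachable values at site $0$ thus form the disc of radius $r/r_c$, and
$$\max_{k\in\mathcal B_K}|R_k|\to r/r_c .$$
For $r>r_c$, this gives $\mathcal E=\infty$ w.h.p.

Let $r<r_c$. There are $O(T^{d/\alpha})$ modes below the band. If $c$ is small, w.h.p. all their oscillations are at most $(1-\mu)/4$. These modes then satisfy $|R_k|\le\mu+\sqrt2(1-\mu)/4+o(1)$. So w.h.p. all $|R_k|$ are below a constant smaller than one. We work on this event, where $\sum_n|R_k^n-\mu_k^n|^2\le C|R_k-\mu_k|^2$.

**The error.** Put $k_*=(\eta T)^{1/\alpha}$ and fix $\varepsilon>0$. The modes with $|k|\ge k_*/\varepsilon$ contribute at most $C\varepsilon^{2\alpha-d}k_*^{d-2\alpha}$.

For $|k|\le\varepsilon k_*$, square (13) and kill the process when $|\tilde\delta|>2$. The second moment contracts by $1-c''\eta\gamma_k$ and gains $O(\eta^2)$ per step. At time $T$ it is at most $C(e^{-c''\eta T\gamma_k}+\eta/\gamma_k)$. Since $\alpha<d$, the expected contribution of these modes is at most
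$$C(\varepsilon k_*)^d(\eta T)^{-2}+C\eta k_*^{d-\alpha}=C(\varepsilon^d+\eta^2T)\,k_*^{d-2\alpha}.$$

For the remaining modes, $\eta T\gamma_k$ is bounded and $\gamma_k\to0$. Equation (13) and Gronwall's inequality give $R_k-\mu_k(1-e^{-c_0\eta T\gamma_k/\sigma})\to0$ in probability, at a rate uniform in $k$. The rollout error per unit input variance is bounded on our event, so it converges in mean as well. Taking the Riemann sum and then $\varepsilon\to0$ yields
$$k_*^{2\alpha-d}\,\mathcal E\to c_1=\int_{\mathbb R^d}|y|^{-2\alpha}\sum_{n\ge1}\mu^{2n}\Big(1-\big(1-e^{-c_0|y|^{-\alpha}/\sigma}\big)^n\Big)^2dy\in(0,\infty).$$
Substituting $k_*^\alpha=r\sqrt{T/\lambda}$ completes the proof. ∎
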